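# No Efficient Test Leaves Few Full Steiner Trees in the Worst Case, Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The most successful exact algorithms for Steiner trees in the plane list candidate full Steiner trees (FSTs) and then concatenate some of them. Warme asked for a polynomial bound on the length of this list and conjectured $O(n^{3/2})$ for $n$ terminals. Exponential examples are known for particular screening tests. We prove a lower bound for all efficient tests.

Assume that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Take any polynomial-time test on candidates that always retains the components of at least one optimal tree. For every $\delta>0$, it leaves at least $2^{n^{1-\delta}}$ candidates on infinitely many instances. This holds in both the rectilinear and the Euclidean plane. In the rectilinear plane it holds with integer coordinates of size $O(n)$, and also for tests that discard candidates using nondeterministically guessed certificates. We also show that a polynomial-time rectilinear FST generator exists if and only if $\mathrm P=\mathrm{NP}$.

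## 1 Introduction

A *Steiner minimal tree* (SMT) for a set $V$ of $n$ *terminals* in the plane is a shortest connected network containing $V$. We write RSMT or ESMT according to whether length is rectilinear or Euclidean. Cutting an SMT at its terminals breaks it into *full Steiner trees* (FSTs).

Warme's algorithm [16] lists candidate FSTs and chooses among them by branch-and-cut. On random points the list has a few entries per terminal. Warme identified a polynomial bound on its length as an important open problem, and conjectured $O(n^{3/2})$ in the worst case.

The length of the list depends on the tests used to screen candidates. An example that defeats the known tests therefore leaves the question open, since a better test might dispose of it. Under standard complexity assumptions, we show that no test can give a polynomial bound.

- Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always lists the FSTs of an optimal tree, however many other candidates it includes (Theorem 7.1).
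- Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, every polynomial-time test that preserves an optimal tree leaves at least $2^{n^{1-\delta}}$ candidates on infinitely many instances, for every $\delta>0$ (Theorem 8.1).

The inclusion $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ would collapse the polynomial hierarchy [19]. Since $V$ has only $2^n$ subsets, the power of $n$ in the second bound is best possible up to $\delta$.

The rectilinear construction forces every optimal tree to contain one long FST with many optional legs. Whether a given leg is present depends on whether a Boolean formula drawn beside it is satisfiable. A test that rules out even half of the possible patterns of legs then yields short proofs of unsatisfiability.

## 2 Definitions

Terminals have rational coordinates. We write $|T|$ for the length of a network $T$. The *full components* of an SMT $T$ are the closures of the connected components of $T\setminus V$.

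A family $F^*\subseteq 2^V$ is *sufficient* if it contains the terminal sets of all full components of at least one SMT. This is weaker than the requirement in [16], because ties may be broken arbitrarily. A *generator* is an algorithm that, given $V$, outputs a sufficient family.

A *test* is a language of pairs $(V,S)$ with $S\subseteq V$. The set $S$ *survives* if the pair belongs to the language, and is *discarded* otherwise. The test is *safe* if the survivors form a sufficient family for every $V$.

For a test in NP, survival has a short certificate, such as the steps by which the FST was grown. For a test in coNP, discarding has a short certificate, such as an improving exchange or an LP bound. Polynomial-time tests belong to both classes. Time is always measured in the size of $V$.

## 3 Generating and Screening FSTs

Hwang [9] showed that rectilinear FSTs may be taken to be essentially *combs*, consisting of one segment with legs on alternate sides. The generators of Salowe and Warme [15] and Zachariasen [20] combine this with geometric tests. Winter and Zachariasen [17] treat the Euclidean metric. For random points, Wulff-Nilsen [18] bounds the expected number of rectilinear candidates with $K$ terminals by $O(n\pi^K)$.

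The closest earlier work is by Fößmeier and Kaufmann [5]. They bound the number of rectilinear candidates by about $1.38^n$, and they construct instances where exponentially many FSTs satisfy their *tree star* condition. That lower bound is specific to the condition. Some restriction on tests is unavoidable, since an RSMT, and hence a sufficient family of fewer than $n$ sets, can be found in time $2^{O(\sqrt n\log n)}$ [4].

We use several earlier ideas.

- Wires separated by cross-shaped gaps come from Garey and Johnson [6].
- The treatment of planar formulas follows Lichtenstein [11].
- Rubinstein, Thomas and Wormald [14] encode subset sum in a single Euclidean FST using collinear triples. The Euclidean half of Theorem 7.1 is essentially implicit in their work. Their mechanism relies on the nonlinearity of Euclidean length, so the rectilinear case needs a different one.
- Section 8 adapts complexity arguments of the kind found in [1], [8] and [3].

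## 4 A Rectilinear FST with Optional Legs

All distances in this section and the next are rectilinear.

**Lemma 4.1** *Let $0<x_1<\dots<x_k<M$, with consecutive numbers differing by at least 10. Let $\epsilon_1,\dots,\epsilon_k\in\{1,-1\}$ alternate. A connected network in $[0,M]\times[-1,1]$ containing $(0,0)$, $(M,0)$ and every $(x_j,\epsilon_j)$ has length at least $M+k$. Equality holds only for the segment $[0,M]\times\{0\}$ with $k$ vertical unit segments attached.*

**Proof:** Take a shortest such network, and consider a gap of width $g$ between consecutive abscissas. Suppose that almost every vertical line in the gap meets the network at least twice. We could then replace the part in the gap by the two vertical sides and one horizontal segment. Since $g+4<2g$, this is impossible.

Each gap therefore contains a vertical line meeting the network in exactly one point. Let the heights of these points be $y_0,\dots,y_k$. The part between lines $j-1$ and $j$ is connected, so its vertical length is at least
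$$1-\min(\epsilon_jy_{j-1},\epsilon_jy_j)=1-\tfrac12\epsilon_j(y_{j-1}+y_j)+\tfrac12|y_j-y_{j-1}|.$$
The two end parts have vertical length at least $|y_0|$ and $|y_k|$. The signs alternate, so the total vertical length is at least
$$k+\tfrac12\Big(|y_0|+|y_k|+\sum_j|y_j-y_{j-1}|\Big).$$
The horizontal length is at least $M$, which proves the bound.

If equality holds, almost every vertical line meets the network once. Any such line could have been chosen above, so it meets the network at height 0. The claim follows. □

### 4.1 Layouts

Fix an integer $a\ge50$, and put $h=3a+2$ and $\Lambda=2h$. A *layout* has the following parts.

- The *spine* is $[0,M]\times\{0\}$, where $M$ is a multiple of 10. It has a *slot* for each integer $j$ with $0<10j<M$.
- Certain pairs of slots $(j,j+1)$, with $j$ even, are *ports*. A slot in a port carries a *tip* $(10j,(-1)^jh)$. Every other slot carries a *tooth* $(10j,(-1)^j)$.
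- There are $N$ disjoint *wires*. Each is a lattice point or a connected union of unit grid edges. Each tooth, and the point $(M,0)$, is a wire by itself. The *root wire* contains $(0,0)$. Each tip lies on a further wire of its own.
- Certain lattice points off the wires are *crosses*.

The spine and the crosses are the *sites*. For some integer $R\ge\Lambda(2\log_2N+1)$ we require:

1. Distinct sites are more than $10R$ apart. Ports are more than $10R$ from each other and from the ends of the spine.
2. Within distance $5R$ of a cross, the wires form at most four axis-parallel rays pointing directly away from it. Each starts at distance $a$ or $3a$ from the cross.
3. Within distance $5R$ of the spine, the wires consist of the teeth, the point $(M,0)$, the nonpositive $x$-axis, and a vertical ray from each tip pointing away from the spine.
4. Two points on different wires at distance at most $R$ both lie within $2R$ of a site.

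The terminal set $V$ consists of all lattice points on wires.

A layout also defines a weighted graph $G$, which we require to be connected. Its terminals are the wires, except that the root wire, the teeth and $(M,0)$ are merged into a single *root*. Its Steiner vertices are the crosses. Each ray at a cross gives an edge from the cross to that wire, of length $a$ or $3a$ accordingly. Each tip gives an edge of length $h$, called a *leg*, from its wire to the root.

A *connector* is a connected subgraph $H$ of $G$ containing all its terminals. Let $\mu(H)$ be the number of ports at which $H$ has exactly one leg. The *score* of $H$ is $|H|-\mu(H)$. The layout is *balanced* if every connector of minimum score has $\mu=0$.

Let $b$ be a 0–1 vector indexed by the ports. The comb $K_b$ consists of the spine, the unit segments to the teeth, and the vertical segments to both tips of each port $i$ with $b_i=1$. Put $S_b=K_b\cap V$.

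### 4.2 Optimal Trees in a Layout

We first consider RSMTs made of unit grid edges, which exist by Hanan's theorem [7]. Call them *lattice RSMTs*. If $X$ is the set of nonterminal lattice points of such a tree, its length is $n+|X|-1$. Thus $X$ is a smallest set for which $V\cup X$ is connected in the grid.

Contract every wire, and let $\hat T$ be a spanning tree on the wires and $X$. Then $\hat T$ is a shortest tree connecting the wires in the contracted grid. Splitting it at the wires gives *pieces*. Each piece is a tree in the grid whose leaves lie on distinct wires. A *link* is a maximal path in a piece whose inner vertices have degree two.

**Lemma 4.2** *For every piece there is a site such that all leaves of the piece lie within $2R$ of it, and the whole piece lies within $3R$ of it. Every leaf is joined to another leaf by a path of length at most $R$ in the piece.*

**Proof:** Since $G$ is connected, every bipartition of the wires separates two wires at distance at most $\Lambda$. A longer link could be exchanged for a path between such wires, so all links have length at most $\Lambda$.

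A piece has at most $N$ leaves, so each endpoint of a link is within $\log_2N$ links of a leaf. Assign it such a leaf, assigning each leaf to itself. The leaves assigned to the two ends of a link are at distance at most $R$ in the piece. Hence any two leaves are joined by a sequence of leaves with steps of length at most $R$.

By conditions 4 and 1, all these leaves lie within $2R$ of the same site. Finally, every point of the piece is within $R$ of a leaf. □

**Lemma 4.3** *In a balanced layout, the union $Y$ of the pieces at the spine is a comb $K_b$, where $b$ records the legs of a connector of minimum score.*

**Proof:** Form a subgraph $H$ of $G$ as follows. For each piece at a cross, take the edges from that cross to the wires the piece meets. Call a tip *used* if its wire holds a leaf of a piece at the spine, and take the legs of all used tips. Since $\hat T$ is connected, $H$ is a connector.

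A piece at a cross is at least as long as half the perimeter of the bounding box of its leaves. By condition 2, this is at least the length of the edges it contributes to $H$.

We next bound $|Y|$. Order the points $(0,0)$, the teeth and $(M,0)$ from left to right. Consecutive ones are at distance at most 32, so the path between their wires in $\hat T$ has no link longer than 32. A passage through a piece at a cross has at most three links and has length at least $2a\ge100$. These paths therefore use only pieces at the spine.

Let $\pi$ be the coordinatewise projection onto $[0,M]\times[-1,1]$. It collapses each ray in condition 3 to a point. Thus one component of $\pi(Y)$ contains both ends of the spine and all teeth.

For a used tip, take the path of length at most $R$ given by Lemma 4.2. It leads to a tooth or to the other ray of the same port. In the second case its projection joins the top and bottom of the rectangle. In both cases its projection meets the component just found, so that component also contains the projected tip.

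This path has vertical length at least $h-1$ outside the strip $|y|\le1$, on the side of the tip. For different tips these portions are disjoint, by condition 1.

Let $t$ be the number of teeth and $\ell$ the number of used tips, and write $\mu=\mu(H)$. At each port with exactly one used tip, add to $\pi(Y)$ a vertical segment of length 2 across the other slot. Lemma 4.1 now applies with $t+\ell+\mu$ alternating points, and gives $|\pi(Y)|+2\mu\ge M+t+\ell+\mu$. Consequently
$$|Y|\ \ge\ |\pi(Y)|+(h-1)\ell\ \ge\ M+t+h\ell-\mu. \tag{4.1}$$
Adding the pieces at the crosses, we get
$$|\hat T|\ \ge\ M+t+|H|-\mu(H). \tag{4.2}$$

Conversely, every connector $H'$ gives a network of length $M+t+|H'|$ connecting the wires. Choose $H'$ of minimum score, so that $\mu(H')=0$. Comparison with (4.2) shows that $H$ has minimum score, that $\mu=0$, and that equality holds throughout (4.1).

By Lemma 4.1, $\pi(Y)$ is the spine with unit segments attached. Equality also shows that $Y$ has no horizontal edge off the spine, and has vertical length exactly $h-1$ per used tip outside the strip. Hence $Y=K_b$. □

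A generator may choose any optimal tree, so we must remove the restriction to the lattice.

**Theorem 4.4** *Every RSMT of a balanced layout has a full component $K_b$, where $b$ records the legs of a connector of minimum score.*

**Proof:** Let $T$ be an RSMT. Choose $\alpha,\beta$ independently and uniformly from $[0,1)$. Move each endpoint $(x,y)$ of a segment of $T$ to $(\lfloor x+\alpha\rfloor,\lfloor y+\beta\rfloor)$. This fixes the terminals, preserves connectedness, and preserves the expected length of each segment. The result is therefore almost surely a lattice RSMT.

Let $K$ be the union of $K_{(1,\dots,1)}$ and the rays in condition 3. By Lemmas 4.2 and 4.3, every lattice point of a lattice RSMT within $5R$ of the spine lies on $K$.

Take $p\in T$ within $4R$ of the spine. Each way of rounding its coordinates up or down occurs with positive probability, so all these roundings lie on $K$. The set $K$ never contains all four corners of a unit square, and it contains the edge between any two of its adjacent lattice points. Therefore $p\in K$.

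All leaves of $T$ are terminals, so near the spine $T$ consists of whole unit edges of $K$. Rounding fixes these edges. Hence the nonterminal lattice points of $T$ within $3R$ of the spine are exactly those of a comb $K_b$ as in Lemma 4.3. Since $T$ is connected and has no nonterminal leaf, it contains every edge of $K_b$. No other edge meets $K_b$ except at a terminal. □

## 5 Writing Formulas into the Legs

A *block* is a satisfiable CNF formula with an ordered list of *marked* variables. Each marked variable occurs exactly once, positively, and no clause contains two of them.

We turn a block into a plane graph in four steps. None of them changes which assignments to the marked variables extend to satisfying assignments.

1. Draw the variable–clause incidence graph in a rectangle. Put the marked variables in order on the bottom side, with their edges uncrossed. Replace each crossing by Lichtenstein's gadget [11]. This is a fixed planar formula with variables $u,v,u',v'$ in this order on its outer face, satisfiable exactly when $u=u'$ and $v=v'$. Tie together successive copies of a variable along an edge by two clauses expressing equality.

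2. Replace each variable with more than two occurrences by a cycle of copies, one per occurrence, each implying the next. Every variable now has at most three occurrences, and at most two of either sign. Occurrences of equal sign are therefore consecutive around it.

3. Replace each unmarked variable $x$ by a *diamond*. This is a 4-cycle in which two opposite vertices are the literals $x$ and $\bar x$, and the other two are called *joints*. Each literal takes over the edges to its own clauses. Planarity is preserved, and literals have degree at most four.

4. Draw a tree from the top of the rectangle to one joint of every diamond, crossing only literal–clause edges. At a crossing with the edge from a literal $\lambda$ to a clause $C$, cut the tree and insert a diamond for a new variable $y$. Its joints are the two cut ends. Replace $\lambda$ in $C$ by $y$, and add the clause $\lambda\vee\bar y$. Finally, regard each remaining part of the tree, with the joints on it, as one joint.

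The joints, with the diamonds as edges, now form a tree. The joint at the top of the rectangle is the root. When there are several blocks, we identify their roots.

Joints and clauses are the terminals of $G$, and literals are its Steiner vertices. Literal–joint edges are *short*, with length $a$. Literal–clause edges have length $3a$. The edge of a marked variable becomes a leg of length $3a+2$ from its clause to the root. Suppose the legs are paired into ports.

**Lemma 5.1** *Suppose each block has fewer than $a/3$ marked variables. Then the legs of a connector of minimum score are the true marked variables of an assignment satisfying all blocks. Among such assignments, this one minimizes $2\ell-\mu$, where $\ell$ counts true marked variables and $\mu$ counts ports with exactly one.*

**Proof:** Let $H$ have minimum score. Changing one leg changes $\mu$ by one, so $H$ is a tree without Steiner leaves.

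Suppose the joints of some diamond are not connected by short edges of $H$. The path between them then has an edge of length at least $3a$. Exchanging it for two short edges lowers the score. So all joints are connected by short edges. As the diamonds form a tree, each has a literal adjacent in $H$ to both its joints.

Similarly, every literal in $H$ has a short edge, since otherwise the first edge on its path to the root could be exchanged for one. Thus the short edges connect all joints and literals of $H$, and every clause is a leaf.

Let $d$ be the number of diamonds with both literals in $H$. The score is a constant plus $ad+2\ell-\mu$. Every satisfying assignment gives a connector with $d=0$ whose legs are exactly the true marked variables.

Suppose a block with $k$ marked variables contributes to $d$. Replacing its edges by those of a satisfying assignment changes the score by at most $-a+3k<0$. Hence $d=0$, and the lemma follows. □

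Given terminals $t_1,\dots,t_r$, the *trace* of a set $S$ is the 0–1 vector recording which $t_i$ lie in $S$. The trace of a full component is the trace of its terminal set.

**Theorem 5.2** *Each of the following can be constructed in polynomial time, with integer coordinates of size $O(n)$.*

*(a) Given 3-CNF formulas $\varphi_1,\dots,\varphi_r$ of $s$ bits each, where $r\le2^s$: a set $V$ with $r\le n\le rs^{O(1)}$, and terminals $t_1,\dots,t_r$, such that every RSMT has a full component with trace $b$, where $b_i=1$ exactly when $\varphi_i$ is unsatisfiable. The terminal set of this component is $S_b$.*

*(b) Given a 3-CNF formula $\varphi$ in $k$ variables: a set $V$ and terminals $t_1,\dots,t_k$ such that, if $\varphi$ is satisfiable, every RSMT has a full component whose trace satisfies $\varphi$.*

**Proof:** (a) Add a new variable $x_i$ to every clause of $\varphi_i$, add the clause $\bar x_i\vee z_i$, and mark $z_i$. In this block $z_i$ can always be true, and it can be false exactly when $\varphi_i$ is satisfiable.

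Place the $r$ blocks side by side above the spine, and place independent mirror copies below it. Pair each leg with its mirror image. Join all the roots to $(0,0)$ around the left side.

A port contributes 0, 1 or 4 to $2\ell-\mu$ when it has zero, one or two legs. By Lemma 5.1, a connector of minimum score has no leg at port $i$ if $\varphi_i$ is satisfiable, and has both otherwise.

(b) Use the single formula
$$\varphi\wedge\bigwedge_{i=1}^k(\bar x_i\vee z_i)\wedge(\bar x_i\vee z_i'),$$
marked in the order $z_1,\dots,z_k,z_k',\dots,z_1'$. Draw it above the spine and join its root to $(0,0)$ on the left. Lead the primed edges around the right end of the spine along nested paths, so that $z_i'$ arrives opposite $z_i$. If $\varphi$ is satisfiable, this formula is a block, and minimizing $2\ell-\mu$ forces $z_i=z_i'=x_i$.

It remains to obtain layouts. Let $s$ also denote the length of $\varphi$ in (b). Steps 1–4 can be carried out in polynomial time in a grid of side $s^{O(1)}$ per block, drawing edges as grid paths and terminals as trees of grid segments.

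Take $a=O(s)$ large enough for Lemma 5.1, and magnify the drawing by $20R$. Make each literal a cross. Erase the first $a$ or $3a$ units of each edge at a cross, and the last $h$ units of each leg. Give each lower leg a jog of 10 to the right, at distance $10R$ from the spine. Add the teeth and $(M,0)$. The remaining connected parts are the wires.

Conditions 1–4 hold by the magnification. Since $\log N=O(s+\log R)$, some $R=O(s^2)$ is large enough. This gives the stated sizes. We have shown that the layouts are balanced, provided in (b) that $\varphi$ is satisfiable. Apply Theorem 4.4, with $t_i$ the upper tip of port $i$. □

## 6 The Euclidean Metric

We place the collinear triples of [14] on a rapidly shrinking binary tree, as in [13]. We use two known facts.

- Suppose a tree realizes a full topology, possibly with Steiner points merged into adjacent terminals, and has all angles at least $120^\circ$. Then it is the unique shortest realization of that topology [10].
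- Suppose the triangle $zAB$ has all angles below $120^\circ$. Let $E$ be the apex of the equilateral triangle on $AB$ facing away from $z$. Then the SMT of $z,A,B$ has length $|z-E|$, and its Steiner point lies on the segment $zE$ [12].

**Lemma 6.1** *Given an integer $d_0$ and positive integers $d_1,\dots,d_k$, one can construct in polynomial time $3k+1$ terminals $z_0$ and $c_j,c_j^+,c_j^-$ $(1\le j\le k)$ with the following property. Every ESMT has a full component with terminal set $\{z_0\}\cup\{c_j,c_j^{\sigma_j}:1\le j\le k\}$, where the signs $\sigma_j$ minimize $|d_0+\sum_j\sigma_jd_j|$.*

**Proof:** Work in the complex plane. Put $q=\gamma/k^2$ for a small absolute constant $\gamma$, and put $\eta=q^k/(|d_0|+\sum_jd_j)$.

Take a rooted binary tree with $k$ leaves. Give each node $v$ a centre $c_v$, a unit direction $u_v$ and a scale $\rho_v=q^{\operatorname{depth}(v)}$. The root has centre 0 and direction 1. The children $v_\pm$ of $v$ have centres $c_v\pm i\rho_vu_v$ and directions $e^{\pm i\pi/3}u_v$.

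At leaf $j$ place terminals $c_j$ and $c_j^\pm=c_j\pm i\eta d_ju_j$. Put $z_0=-1/q-i\eta d_0/2$. Let $V_v$ be the set of terminals below $v$. It can be connected to $c_v$ with length $O(\rho_v)$.

*The topology.* Let $T$ be an ESMT. We claim that for each node $v$ there is a point $z$ such that:

- a subtree $T_v$ of $T$ is an SMT of $V_v\cup\{z\}$ and meets the rest of $T$ only at $z$;
- $|c_v-z|\ge\rho_v/q$;
- the direction of $c_v-z$ differs from $u_v$ by $O(\sqrt q\,(1+\operatorname{depth}(v)))$.

For small $\gamma$, this angle is always below $1^\circ$. At the root, take $z=z_0$.

Suppose the claim holds at an inner node $v$, and rescale so that $\rho_v=1$. Let $f(p)$ be the sum of the distances from $p$ to $z$, $c_{v_+}$ and $c_{v_-}$. Let $p^*$ be its minimizer. Then $|T_v|\le f(p^*)+O(q)$.

Choose a terminal from each of $V_{v_+}$ and $V_{v_-}$, and let $p$ be the point where their paths from $z$ separate. We have $f(p)\le f(p^*)+O(q)$. The function $f$ is convex, and its Hessian is bounded below by a positive constant near $p^*$. Hence $|p-p^*|=O(\sqrt q)$.

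The three paths from $p$ exceed the corresponding straight distances by $O(q)$, and the rest of $T_v$ has length $O(q)$. Thus all terminals of $V_{v_+}$ lie in one branch at $p$, and all those of $V_{v_-}$ lie in another. Since the angles at $p^*$ are $120^\circ$, the claim holds for both children with $p$ in place of $z$.

At leaf $j$ there are three full topologies on $z,c_j,c_j^+,c_j^-$. The one pairing $c_j^+$ with $c_j^-$ has length at least $|z-c_j|+2\eta d_j$. Each of the others is realized by the SMT of $z,c_j,c_j^\pm$ together with the segment $c_jc_j^\mp$. This tree has an angle near $150^\circ$ at $c_j$, so it is the unique shortest realization. Its length is below $|z-c_j|+1.9\eta d_j$.

Therefore $T$ consists of a full component of the stated form, for some signs $\sigma$, and segments of total length $\eta\sum_jd_j$.

*The length.* For arbitrary signs $\sigma$, define
$$E_j=c_j+\tfrac12(\sqrt3+i\sigma_j)\eta d_ju_j\ \text{ at leaves},\qquad E_v=e^{-i\pi/3}E_{v_+}+e^{i\pi/3}E_{v_-}\ \text{ at inner nodes}.$$
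These are the successive equilateral apexes. They satisfy
$$\frac{E_v-c_v}{u_v}=\sqrt3\rho_v+\sum_{w\in\{v_+,v_-\}}\frac{E_w-c_w}{u_w}. \tag{6.1}$$
In particular $|E_v-c_v|=O(\rho_v)$. The second fact above can therefore be applied at every node, from the root downward. It produces a full tree with angles of $120^\circ$ and length $|E_{\rm root}-z_0|$. By (6.1), this length is
$$\Big|L+\tfrac{i\eta}{2}\Big(d_0+\sum_j\sigma_jd_j\Big)\Big|,$$
where $L=\Theta(1/q)$ is real and independent of $\sigma$. By the first fact, the signs in $T$ minimize this expression.

Distinct values of the expression differ by $\Omega(\eta^2q)$. Round the terminals to rationals with error a sufficiently small multiple of $\eta^2q/k$. This takes polynomially many bits. It does not affect the argument about topology, and it cannot make a nonminimizing $\sigma$ optimal. □

**Theorem 6.2** *Both parts of Theorem 5.2 hold for ESMTs, without the last sentence of (a), and with coordinates of polynomial bit length.*

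**Proof:** For (a), take the conjunction of the formulas $\varphi_i\vee x_i$ on disjoint variables, written in 3-CNF, and distinguish the variables $x_i$. For (b), take $\varphi$ and distinguish all its variables. In either case, let $r$ be the number of distinguished variables.

The standard reduction to subset sum [2] gives a target and linearly many numbers, including one for each literal. The subsets that reach the target select exactly the satisfying assignments.

Multiply the numbers and the target by $2r+1$. Then add 1 to the number of each distinguished positive literal. Call the results $d_1,\dots,d_k$ and $D$. A former solution now misses $D$ by its number of true distinguished variables, which is at most $r$. Every other subset misses $D$ by more than $r$.

Apply Lemma 6.1 with $d_0=\sum_jd_j-2D$. The positive signs then select a subset whose sum is closest to $D$. Let $t_i$ be the terminal $c_j^+$ belonging to the literal $x_i$. □

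## 7 FST Generation is NP-Hard

**Theorem 7.1** *A polynomial-time rectilinear generator exists if and only if $\mathrm P=\mathrm{NP}$. This remains true for integer coordinates of size $O(n)$. A polynomial-time Euclidean generator for arbitrary rational coordinates also implies $\mathrm P=\mathrm{NP}$.*

**Proof:** Given $\varphi$, run the generator on the instance from part (b) of Theorem 5.2 or 6.2. Then $\varphi$ is satisfiable exactly when the trace of some listed set satisfies it.

Conversely, if $\mathrm P=\mathrm{NP}$, an RSMT can be found on the Hanan grid in polynomial time, and its full components can be listed. □

## 8 Every Efficient Safe Test Leaves Many Candidates

Theorem 7.1 alone does not bound the number of survivors, since a few survivors might be hard to find. The main theorem does.

**Theorem 8.1** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, and let $0<\delta<1$. Consider either*

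*(i) a safe rectilinear test in NP or in coNP, or*

*(ii) a safe Euclidean test in NP.*

*Then there are instances with arbitrarily large $n$ on which at least $2^{n^{1-\delta}}$ sets survive. In case (i), these instances have integer coordinates of size $O(n)$.*

**Proof:** Suppose fewer sets survive on all sufficiently large instances from part (a) of Theorem 5.2 or 6.2. We show that unsatisfiability is in NP/poly.

Fix a large formula length $s$. The instances have $r\le n\le rs^c$ for a constant $c$. Choose $r=s^C$ with an integer $C>c/\delta$, so that $n^{1-\delta}\le r-1$. For every tuple $\vec\varphi=(\varphi_1,\dots,\varphi_r)$, at most $2^{r-1}$ sets then survive.

For $b\in\{0,1\}^r$, define an NP predicate $A(\vec\varphi,b)$ as follows.

- If the test is in NP, it says that some survivor has trace $b$.
- If the test is rectilinear and in coNP, it says that $S_b$ is discarded.

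Let $P$ be any distribution on satisfiable $s$-bit formulas, and $Q$ any distribution on unsatisfiable ones. Choose $b$ uniformly. Say that position $i$ is drawn *honestly* if $\varphi_i$ is drawn from $Q$ when $b_i=1$, and from $P$ when $b_i=0$. All draws are independent given $b$.

If every position is drawn honestly, every SMT has a full component with trace $b$. Since the test is safe, a set with trace $b$ survives. In the rectilinear case, $S_b$ survives.

**Case 1.** The test is in NP. First draw every position from $P$. The tuple is then independent of $b$, so $\Pr[A]\le1/2$. Make the positions honest one at a time. At the end, $\Pr[A]=1$.

**Case 2.** The test is in coNP. First draw every position honestly, so that $\Pr[A]=0$. Change the positions to draws from $Q$, one at a time. At the end the tuple is independent of $b$, so $\Pr[A]\ge1/2$.

In either case, some step $j$ raises the probability by at least $1/(2r)$. Given $b$, this step either does nothing or changes position $j$ from $P$ to $Q$.

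A *context* $\kappa$ is a choice of $j$, of $b$, and of the formulas in the other positions. Let $A_\kappa(\psi)\in\{0,1\}$ be the value of $A$ with $\psi$ in position $j$. By averaging, some context satisfies
$$\mathbb E_{\psi\sim Q}A_\kappa(\psi)-\mathbb E_{\psi\sim P}A_\kappa(\psi)\ \ge\ \frac1{2r}. \tag{8.1}$$

Consider the finite game in which one player chooses a context $\kappa$, and the other chooses an unsatisfiable $\psi$ and a satisfiable $\psi'$. The payoff to the first player is $A_\kappa(\psi)-A_\kappa(\psi')$. Its expectation depends only on the marginal distributions of $\psi$ and $\psi'$.

By (8.1) and the minimax theorem, there is a single distribution on contexts with expected payoff at least $1/(2r)$ against every pair. Under this distribution, $\Pr_\kappa[A_\kappa(\psi)=1]$ is larger by at least $1/(2r)$ for every unsatisfiable formula than for every satisfiable one.

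By Hoeffding's inequality and a union bound, some list of $O(r^2s)$ contexts estimates these probabilities with error below $1/(4r)$, simultaneously for all $s$-bit formulas. Hence there is a threshold $\theta$ such that $\psi$ is unsatisfiable exactly when $A_\kappa(\psi)=1$ for at least $\theta$ contexts in the list.

Take the list and $\theta$ as advice. A nondeterministic polynomial-time verifier guesses $\theta$ entries of the list and a certificate for each. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, a contradiction. □

## 9 Conclusions

Unless the polynomial hierarchy collapses, Warme's worst-case conjecture fails for every safe polynomial-time test, and no such test can guarantee even $2^{n^{0.99}}$ candidates. In the rectilinear plane, guessing certificates for discarding candidates does not help. Producing a sufficient list is already NP-hard, before any concatenation takes place.

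The results concern explicit lists and worst-case instances. They do not exclude compact representations of large families of FSTs, and they do not address Warme's conjecture on the expected number for random points. Pruning whose running time is polynomial in the length of the list falls under Theorem 7.1, but not under Theorem 8.1. For the Euclidean metric, we leave open both tests in coNP and polynomially bounded coordinates.
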